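\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[width=15.00cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Flexible-bandwidth Needlets via Laplace's Integral}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the localization and uncorrelation theorems of
Durastanti, Marinucci and Todino for flexible-bandwidth needlets on
$\mathbb{S}^d$, $d\geq 2$, under their assumptions on the windows and on the
angular power spectrum. Moving the path in Laplace's integral for Gegenbauer
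polynomials to a fixed semicircle reduces the decay of a zonal kernel to Abel
summation for an ordinary polynomial. The argument needs no recurrence
relations, asymptotics of special functions or Poisson summation, and it
yields slightly stronger bounds.
\end{abstract}

\begin{itemize}
\item \textbf{Keywords and Phrases:} Needlets, localized kernels, Laplace's
integral, isotropic random fields.

\item \textbf{AMS Classification:} 42C40; 33C55, 60G60.
\end{itemize}

\section{Introduction}

Data on the sphere, such as maps of the Cosmic Microwave Background, are often
studied one band of frequencies at a time and on part of the sphere only. The
needlets of Narcowich, Petrushev and Ward \cite{NPW} suit this task because
they are band-limited and yet sharply concentrated in space. Baldi,
Kerkyacharian, Marinucci and Picard \cite{BKMP} showed moreover that, for
isotropic fields with a regular power spectrum, needlet coefficients at
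distinct points decorrelate at high frequencies.

The bands of standard needlets grow geometrically. Durastanti, Marinucci and
Todino \cite{DMT} extended both properties to much more general sequences of
bands, and they also allowed the power spectrum to oscillate. The resulting
shrinking, stable and spreading regimes are examined further in \cite{Dur}.

In this note we derive the two main theorems of \cite{DMT} from one elementary
inequality, Proposition \ref{prop:key}. We begin by fixing the notation and
stating the hypotheses.

\subsection{Background and Notation}

Throughout, $d\geq 2$ and $\omega_d$ is the area of $\mathbb{S}^d$; the facts
collected here can be found in \cite[Chapter 2]{AH} and \cite{MP}. The space of
spherical harmonics of degree $\ell$ has dimension $P(\ell)$, where
\begin{equation*}
P(u):=\frac{2u+d-1}{(d-1)!}\prod_{i=1}^{d-2}(u+i)
\end{equation*}
is a polynomial of degree $d-1$ with positive coefficients. The projector onto
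this space has kernel $Z_{\ell;d}(\langle x,y\rangle)$, where
\begin{equation}
Z_{\ell;d}(\cos\theta)=\omega_d^{-1}P(\ell)\,R_\ell(\cos\theta)
\label{eq:zonal}
\end{equation}
and $R_\ell$ is the Gegenbauer polynomial of degree $\ell$ and parameter
$(d-1)/2$, normalized by $R_\ell(1)=1$.

The only other property of $R_\ell$ that we use is \emph{Laplace's integral}
\cite[Equation 18.10.4]{DLMF}: for $\theta\in[0,\pi]$,
\begin{equation}
R_\ell(\cos\theta)=\kappa_d\int_{-1}^{1}(\cos\theta+it\sin\theta)^\ell\,
(1-t^2)^{\frac{d-3}{2}}\,dt ,
\label{eq:laplace}
\end{equation}
where $\kappa_d$ makes $\kappa_d(1-t^2)^{(d-3)/2}$ a probability density on
$(-1,1)$. Its classical proof is brief. Fix $y\in\mathbb{S}^d$ and let $\xi$ be
a uniformly distributed unit vector orthogonal to $y$; each coordinate of $\xi$
in $y^\perp$ has the density above. The homogeneous polynomial
$x\mapsto(\langle x,y\rangle+i\langle x,\xi\rangle)^\ell$ is harmonic. Its mean
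over $\xi$ is therefore a spherical harmonic of degree $\ell$ which is zonal
about $y$ and equals $1$ at $y$, so it is $R_\ell(\langle x,y\rangle)$.

\subsection{Main Results}

Let $1=S_0<S_1<\cdots$ be a sequence of scales whose gaps
\begin{equation*}
w_j:=S_j-S_{j-1}
\end{equation*}
are nondecreasing, and put $\Lambda_j:=[S_{j-1},S_{j+1}]$. Our two assumptions
are those of \cite{DMT}, whose results we number as in the arXiv version.

\begin{assumption}\label{ass:b}
The windows $b_j:\mathbb{R}\to\mathbb{R}$, $j\geq1$, are smooth, and
\begin{enumerate}
\item $|b_j^{(n)}(u)|\leq K(n)\,w_j^{-n}$ for all $n\geq0$, with $K(n)$
independent of $j$ and $u$;

\item $b_j$ vanishes outside $\Lambda_j$, and $b_j(S_j)=1$;

\item $\sum_{j\geq0}b_j^2(u)=1$ for $u\geq1$, where the initial window $b_0$
vanishes on $[S_1,\infty)$.
\end{enumerate}
\end{assumption}

The needlet kernel at level $j$ is
\begin{equation*}
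\Psi_j(\cos\theta):=\sum_{\ell\geq0}b_j(\ell)Z_{\ell;d}(\cos\theta).
\end{equation*}

\begin{theorem}[Localization property]\label{thm:loc}
Let Assumption \ref{ass:b} hold. For each integer $n\geq1$ there is a constant
$c_n$, depending only on $n$, $d$ and $K(\cdot)$, such that for all $j\geq1$
and $\theta\in(0,\pi]$
\begin{equation*}
|\Psi_j(\cos\theta)|\leq
c_n\,\frac{S_{j+1}^d-S_{j-1}^d}{\big((S_j-S_{j-1})\,\theta\big)^{n}}\,.
\end{equation*}
\end{theorem}

The choice $n=2M$ gives \cite[Theorem 1.2]{DMT}, where the factor
$(w_j\theta)^{-2M}$ is replaced by the maximum of $(w_j\theta)^{-2M}$ and
$(S_{j-1}\theta)^{-2M}$.

Next, let $f$ be a real, centred, isotropic random field on $\mathbb{S}^d$ with
finite variance and angular power spectrum $\{C_\ell\}$. Its needlet
coefficients
$\beta_j(x):=\int_{\mathbb{S}^d}f(y)\Psi_j(\langle x,y\rangle)\,dy$ have
covariance
\begin{equation}
\mathrm{Cov}(\beta_j(x),\beta_j(y))=\sum_{\ell\geq0}b_j^2(\ell)\,C_\ell\,
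Z_{\ell;d}(\langle x,y\rangle).
\label{eq:cov}
\end{equation}

\begin{assumption}\label{ass:C}
For $\ell\geq1$ we have $C_\ell=\ell^{-\alpha}g(\ell)$, where $\alpha>2$ and
$g$ is smooth on $(0,\infty)$ and bounded between two positive constants. There
is $\beta\in[0,1)$ such that $g^{(r)}(u)=O(u^{-(1-\beta)r})$ as $u\to\infty$,
for every $r\geq1$.
\end{assumption}

\begin{theorem}[Uncorrelation property]\label{thm:unc}
Let Assumptions \ref{ass:b} and \ref{ass:C} hold. For each integer $n\geq1$
there is a constant $c_n$, depending only on $n$, $d$, $K(\cdot)$, $\alpha$,
$\beta$ and $g$, such that
\begin{equation*}
|\mathrm{Corr}(\beta_j(x),\beta_j(y))|\leq c_n\max\left\{
\frac{1}{(S_j^{1-\beta}\theta)^{n}},
\frac{1}{((S_j-S_{j-1})\theta)^{n}}\right\}
\end{equation*}
for all $x,y$ at geodesic distance $\theta>0$ and all $j\geq1$ for which the
correlation is defined, that is, $\mathrm{Var}\,\beta_j(x)>0$.
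\end{theorem}

The choice $n=2N$ gives \cite[Theorem 1.4]{DMT}, which has $S_{j-1}^{1-\beta}$
in place of $S_j^{1-\beta}$.

\subsection{Discussion}

We compare the argument with earlier ones and indicate what it borrows.

\begin{itemize}
\item The proof in \cite{DMT} follows Mayeli \cite[Lemma 4.1]{May}. The
three-term recurrence turns multiplication by $\cos\theta-1$ into a
second-order difference operator with variable coefficients, and the powers of
this operator must then be estimated by induction. Here we multiply by $1-z$ in
the complex plane. The corresponding operator is the plain backward difference,
whose powers have a closed form.

\item For standard needlets there are other routes. One is repeated summation
by parts, which raises a Jacobi parameter at each step and ends with pointwise
bounds for Jacobi polynomials; see \cite{BD} and \cite[Theorem 4.2]{IPX}.
Another rests on the finite propagation speed of the wave equation; see
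\cite{CGT,GP}. Neither ingredient is needed below.

\item The closest proof in spirit is that of \cite{NPW}, to which we owe the
plan of passing to a one-dimensional sum through an integral representation.
That proof combines the Dirichlet--Mehler formula with Poisson summation, and
then estimates an integral whose range and weight depend on $\theta$.
Deforming the path in Laplace's integral is also classical: it is one way of
deriving the Dirichlet--Mehler formula \cite[\S 15.231]{WW}. For contour
methods applied to other spherical kernels, see \cite{Gra}. Our contribution is
the choice of path. On a fixed semicircle in the variable $t$ of
\eqref{eq:laplace}, the weight does not depend on $\theta$, so no integral is
left to estimate.
\end{itemize}

\subsection{Plan of the Paper}

Section \ref{sec:loc} contains the basic inequality and the proof of Theorem
\ref{thm:loc}. Section \ref{sec:unc} applies the same inequality to prove
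Theorem \ref{thm:unc}. The symbols $\lesssim$ and $\gtrsim$ hide positive
constants that may depend on the orders of differentiation and on the
parameters listed in the relevant theorem, but never on $j$, $u$ or $\theta$.

\section{Localization Properties}\label{sec:loc}

Both theorems rest on the following bound.

\begin{proposition}\label{prop:key}
There is a constant $A_d$, depending only on $d$, such that for every $n\geq1$,
every $F\in C^n(\mathbb{R})$ with compact support in $[0,\infty)$ and every
$\theta\in(0,\pi]$,
\begin{equation*}
\Big|\sum_{\ell\geq0}F(\ell)R_\ell(\cos\theta)\Big|\leq
A_d\Big(\frac{\pi}{\theta}\Big)^{n}\int_{\mathbb{R}}|F^{(n)}(u)|\,du .
\end{equation*}
\end{proposition}

We split the proof into two lemmas. The first is Abel summation, and the second
transfers it to the sphere.

\begin{lemma}\label{lem:abel}
For $F$ as above, the polynomial $Q(z):=\sum_{\ell\geq0}F(\ell)z^\ell$
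satisfies
\begin{equation*}
|1-z|^n\,|Q(z)|\leq\int_{\mathbb{R}}|F^{(n)}(u)|\,du
\qquad\text{for }|z|\leq1 .
\end{equation*}
\end{lemma}

\begin{proof}
Write $\Delta F(u)=F(u)-F(u-1)$. Since $F$ vanishes on the negative axis, the
coefficient of $z^\ell$ in $(1-z)^nQ(z)$ is
\begin{equation*}
\Delta^nF(\ell)=\int_{[0,1]^n}F^{(n)}(\ell-s_1-\cdots-s_n)\,ds_1\cdots ds_n .
\end{equation*}
Take absolute values and sum over $\ell$. For fixed $s_2,\dots,s_n$, the sum
over $\ell$ and the integral in $s_1$ combine into
$\int_{\mathbb{R}}|F^{(n)}|$.
\end{proof}

\begin{lemma}\label{lem:path}
There is a constant $A_d$ such that for every polynomial
$Q(z)=\sum_\ell q_\ell z^\ell$ and every $\theta\in(0,\pi]$,
\begin{equation*}
\Big|\sum_{\ell}q_\ell R_\ell(\cos\theta)\Big|\leq
A_d\max\big\{|Q(z)|:\ |z|\leq1,\ |1-z|\geq\theta/\pi\big\}.
\end{equation*}
\end{lemma}

\begin{proof}
Put $z(t)=\cos\theta+it\sin\theta$. By \eqref{eq:laplace},
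\begin{equation*}
\sum_{\ell}q_\ell R_\ell(\cos\theta)=
\kappa_d\int_{-1}^{1}Q(z(t))\,(1-t^2)^{\frac{d-3}{2}}\,dt .
\end{equation*}
If $\theta\geq\pi/2$, then $|z(t)|\leq1$ and $|1-z(t)|\geq1-\cos\theta\geq1$
on $[-1,1]$, so the claim holds with constant $1$.

Let $\theta<\pi/2$. With the principal branch of the power, the integrand is
holomorphic off the rays $(-\infty,-1]$ and $[1,\infty)$, and it is
$O(|t\mp1|^{-1/2})$ near $\pm1$. By Cauchy's theorem we may replace $[-1,1]$
with the upper semicircle $t=e^{i\phi}$, $0\leq\phi\leq\pi$. There
$z=\cos\theta-\sin\theta\sin\phi+i\sin\theta\cos\phi$, and hence
\begin{align*}
|z|^2&=1-\sin2\theta\,\sin\phi\leq1,\\
|1-z|^2&=(1-\cos\theta+\sin\theta\sin\phi)^2+\sin^2\theta\cos^2\phi
\geq\sin^2\theta\geq(\theta/\pi)^2 .
\end{align*}
As $|1-t^2|=2\sin\phi$ on the semicircle, the claim holds with constant
$\kappa_d\int_0^\pi(2\sin\phi)^{(d-3)/2}d\phi$, which is finite for $d\geq2$.
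\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
Apply Lemma \ref{lem:path} with $q_\ell=F(\ell)$ and bound the maximum by Lemma
\ref{lem:abel}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:loc}]
Since $P$ has degree $d-1$ and $w_j\leq S_{j+1}$, we have
$|P^{(k)}|\lesssim S_{j+1}^{d-1}w_j^{-k}$ on $\Lambda_j$ for every $k\geq0$.
Leibniz's rule gives $|(b_jP)^{(n)}|\lesssim S_{j+1}^{d-1}w_j^{-n}$ on
$\Lambda_j$. By \eqref{eq:zonal} and Proposition \ref{prop:key} with $F=b_jP$,
\begin{equation*}
|\Psi_j(\cos\theta)|\lesssim
\frac{(S_{j+1}-S_{j-1})\,S_{j+1}^{d-1}}{(w_j\theta)^{n}}\leq
\frac{S_{j+1}^d-S_{j-1}^d}{(w_j\theta)^{n}}\,.\qedhere
\end{equation*}
\end{proof}

\section{Uncorrelation Properties}\label{sec:unc}

Set $h(u):=u^{-\alpha}g(u)P(u)$ and $F_j:=b_j^2h$, extended by zero outside
$\Lambda_j$. By \eqref{eq:zonal} and \eqref{eq:cov},
\begin{equation}
\mathrm{Corr}(\beta_j(x),\beta_j(y))=
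\frac{\sum_\ell F_j(\ell)R_\ell(\cos\theta)}{\sum_\ell F_j(\ell)}\,.
\label{eq:corr}
\end{equation}
In view of Proposition \ref{prop:key}, it remains to compare the derivatives of
$F_j$ with its total mass. Write
\begin{equation*}
p:=d-1-\alpha,\qquad L_j:=\min\{w_j,S_j^{1-\beta}\},\qquad
I_j:=\int_{S_j}^{S_{j+1}}u^p\,du .
\end{equation*}
The two assumptions and Leibniz's rule give, for $u\geq1$ and $k\geq0$,
\begin{equation}
h(u)\gtrsim u^p,\qquad |h^{(k)}(u)|\lesssim u^{p-(1-\beta)k},\qquad
|(b_j^2)^{(k)}(u)|\lesssim w_j^{-k}.
\label{eq:basic}
\end{equation}

\begin{lemma}\label{lem:mass}
For all $j\geq1$ and $n\geq0$,
\begin{equation*}
\int_{\mathbb{R}}|F_j^{(n)}|\lesssim L_j^{-n}I_j
\qquad\text{and}\qquad \int_{\mathbb{R}}F_j\gtrsim I_j .
\end{equation*}
\end{lemma}

\begin{proof}
On $[S_j,S_{j+1}]$, \eqref{eq:basic} gives
$|F_j^{(n)}(u)|\lesssim L_j^{-n}u^p$, which integrates to $L_j^{-n}I_j$.

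On $[S_{j-1},S_j]$ we use that all derivatives of $b_j^2$ vanish at $S_{j-1}$.
Fix an integer $m\geq n+|p|$. By Taylor's formula,
\begin{equation*}
|(b_j^2)^{(k)}(u)|\lesssim
w_j^{-k}\Big(\frac{u-S_{j-1}}{S_j-S_{j-1}}\Big)^{m}\leq
w_j^{-k}\Big(\frac{u}{S_j}\Big)^{m}.
\end{equation*}
For $k\leq n$ the function $u^{m+p-(1-\beta)k}$ is nondecreasing, so
\begin{equation*}
|F_j^{(n)}(u)|\lesssim\sum_{k=0}^{n}w_j^{-(n-k)}\Big(\frac{u}{S_j}\Big)^{m}
u^{p-(1-\beta)k}\lesssim L_j^{-n}S_j^p .
\end{equation*}
This interval thus contributes at most a constant times $L_j^{-n}w_jS_j^p$.
Since $w_j\leq S_j$ and $w_j\leq w_{j+1}$, we have
$w_jS_j^p\leq2^{|p|}\int_{S_j}^{S_j+w_j}u^p\,du\leq2^{|p|}I_j$, and the first
bound follows.

For the second, note that on $[S_j,S_{j+1}]$ we have $b_j^2=1-b_{j+1}^2$ and
$|b_{j+1}(u)|\leq K(1)(u-S_j)/w_{j+1}$. Hence $b_j^2\geq3/4$ on
$[S_j,S_j+\varepsilon w_{j+1}]$, where $\varepsilon:=\min\{1,1/(2K(1))\}$. As
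$F_j\geq0$,
\begin{equation*}
\int_{\mathbb{R}}F_j\gtrsim\int_{S_j}^{S_j+\varepsilon w_{j+1}}u^p\,du
=\varepsilon\int_0^{w_{j+1}}(S_j+\varepsilon v)^p\,dv
\geq\varepsilon^{1+|p|}I_j ,
\end{equation*}
the last step because $\varepsilon\leq(S_j+\varepsilon v)/(S_j+v)\leq1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unc}]
We must show that \eqref{eq:corr} has modulus $\lesssim(L_j\theta)^{-n}$. By
Proposition \ref{prop:key} and Lemma \ref{lem:mass}, the numerator has modulus
$\lesssim(L_j\theta)^{-n}I_j$. For the denominator, the inequality
$|F_j(\ell)-\int_{\ell-1}^{\ell}F_j|\leq\int_{\ell-1}^{\ell}|F_j'|$ and the
same lemma yield
\begin{equation*}
\sum_\ell F_j(\ell)\geq\int_{\mathbb{R}}F_j-\int_{\mathbb{R}}|F_j'|
\geq\Big(a-\frac{a'}{L_j}\Big)I_j ,
\end{equation*}
with $a,a'>0$ independent of $j$. If $L_j\geq2a'/a$, the denominator is at
least $aI_j/2$ and we are done. Otherwise $L_j\theta\leq2\pi a'/a$, and the
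bound follows from $|\mathrm{Corr}|\leq1$.
\end{proof}

\begin{remark}
The Taylor step in Lemma \ref{lem:mass} is there to cover widely spaced scales.
Suppose that $\alpha>d$ and $S_j/S_{j-1}\to\infty$. The lemma with $n=0,1$
shows that $\mathrm{Var}\,\beta_j(x)\lesssim I_j\lesssim S_j^{d-\alpha}$. The
lower bound of order $S_{j-1}^{d-\alpha}$ for the variance, used in Section 3
of the arXiv version of \cite{DMT}, is therefore not available in this regime.
Theorem \ref{thm:unc} shows that the conclusion stated there holds nonetheless.
\end{remark}

\end{document}
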